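# THE COMPONENTS OF A NONPARAMETRIC NEURAL NETWORK WITH $L$ HIDDEN UNITS CAN HAVE OPTIMAL RATE $n^{-1/2^L}$

Claude

*Autonomous unpublished manuscript*

This paper studies Gaussian regression on a network of unknown univariate functions whose $L$ hidden units have one covariate in common and one private covariate each. The regression function can be estimated at a one-dimensional rate. We construct an identified network with analytic, strictly increasing components at which the local minimax rate for the components is $n^{-1/2^L}$. For networks whose components have nonvanishing derivatives and whose hidden functions are nowhere affine, we give a necessary and sufficient condition for identification. If such a network is identified and smooth, and the design density is smooth, then either the one-dimensional rate is attainable or the optimal rate is $n^{-1/(2r)}$ for a rational $r\ge2$. Among these networks, our example is the worst case for $L=2$ and, under a nonresonance condition, for every $L$. If the hidden functions may be affine on an interval, the rate can be arbitrarily slow.

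**1. Introduction.** Horowitz and Mammen [11] considered regression functions that are built from unknown univariate functions by addition and composition. If these components have $k\ge 2$ derivatives, the regression function can be estimated with $L_2$-rate $n^{-k/(2k+1)}$, whatever the size of the network. For a generalized additive model with an unknown monotone link, they proved that the components inherit this rate. They conjectured the same for deeper networks in which no covariate is repeated.

The hidden units of a neural network normally do share covariates. A simple model with this feature is

$$Y=F\Big[\sum_{l=1}^L f_l\{a_l(X^0)+b_l(X^l)\}\Big]+U,\tag{1}$$

where $F$, $f_l$, $a_l$ and $b_l$ are unknown. The case $L=2$ is the example at the end of Section 4 of [11]. Conditions for consistent and for rate-optimal estimation of its components are left open there as difficult problems.

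We show that the one-dimensional rate does not extend to the components of (1), even if they are identified, analytic and strictly increasing. Consider the polynomial

$$H^0(x,y)=\prod_{l=1}^L\{(1+x)^{\nu_l}+y_l\},\qquad (\nu_1,\ldots,\nu_L)=(1,1,2,4,\ldots,2^{L-2}).\tag{2}$$

It has the form (1) with $F=\exp$ and $f_l=\log$, and this representation is unique up to location and scale. Nevertheless, the optimal rate for its components is $n^{-1/2^L}$, for every $k$. With six covariates this is $n^{-1/32}$. For comparison, a completely unstructured twice differentiable function of six covariates can be estimated with rate $n^{-1/5}$.

The lower bound comes from two identities. The first is

$$\frac{a+b}{1-\tau a}=\frac{e^{\tau u}-1}{\tau},\qquad u=\frac{-\log(1-\tau a)}{\tau}+\frac{\log(1+\tau b)}{\tau}.\tag{3}$$

It shows that the $l$th factor of (2) is still a function of an additive index after division by $1-\tau_l(1+x)^{\nu_l}$. The second is

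$$(1-z)(1+z)(1+z^2)\cdots(1+z^{2^{L-2}})=1-z^{2^{L-1}}.\tag{4}$$

It shows that the $L$ divisors can cancel up to order $2^{L-1}$. Most of the paper is devoted to the converse. Under two nondegeneracy conditions, deformations like (3) are the only obstacle to identification and to the one-dimensional rate. The order to which they can cancel determines the optimal rate, and under a nonresonance condition this order cannot exceed that in (4).

Much of the work following [11] concerns the regression function. See Juditsky, Lepski and Tsybakov [12], Bauer and Kohler [1] and Schmidt-Hieber [18]. Interest in the components has been renewed by Kolmogorov–Arnold networks (Liu et al. [15]), whose fitted functions are meant to be interpreted. Liu, Chatzi and Lai [14] give rates for the regression function and identification of a single hidden unit.

The closest results on identification are those of Fronzi [6, 7]. He gives sufficient conditions and counterexamples for analytic networks without an outer link. His theorems require at least $2L$ inputs, or two units that both use all of three inputs, and so do not cover (1). They assume exact knowledge of the regression function. The functional equation that governs one unit of (1) was studied by Lundberg [16]. Its solutions are not new, but we include a short derivation in the form that we need.

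Slow rates caused by singular information are familiar in parametric models; see Rotnitzky et al. [17] and Watanabe [20]. For finite mixtures, see Chen [5], Heinrich and Kahn [9] and Ho and Nguyen [10]. In [9], the reciprocal of the rate exponent grows linearly with the number of superfluous components. Polynomial systems with exponentially large orders of vanishing are classical in real algebraic geometry (Kollár [13]). Here such orders arise in an identified nonparametric regression model with the correct number of units.

Section 2 characterizes identification, and Section 3 gives the rates. Section 4 bounds the rate exponent and treats (2). Section 5 discusses hidden functions that are affine on an interval. Section 6 lists what remains open, and Section 7 contains the proofs.

**2. Identification.** Fix integers $L\ge2$ and $k\ge2$. Points of $Q=[0,1]^{L+1}$ are written $(x,y_1,\ldots,y_L)$, and $\|\cdot\|$ is the norm of $L_2(Q)$. For a network $m=(F,f_1,a_1,b_1,\ldots,f_L,a_L,b_L)$, put

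$$u_l=a_l(x)+b_l(y_l),\qquad A_l=f_l(u_l),\qquad G=\sum_lA_l,\qquad H=F(G).$$

The quantities belonging to a network $\widetilde m$ carry a tilde, and similarly for other marks. We call $(f_l,a_l,b_l)$ the $l$th *unit*. The *domain* of a component is the compact interval of values taken by its argument. Components that agree on their domains are regarded as equal.

Let $\mathcal N$ be the class of networks whose components belong to the $L_2$-Sobolev space $W^k$ on their domains, with $F',f_l',b_l'>0$ and

$$\int a_l=\int b_l=\int A_l=0,\qquad \int y_lb_l=1\quad(1\le l\le L),\qquad\int y_1A_1=1.\tag{5}$$

Condition (5) fixes location and scale. It can always be achieved by affine changes that leave $H$ unchanged. It implies $\int G=0$ and $\int y_1G=1$.

We call $m\in\mathcal N$ *identified* if no other member of $\mathcal N$ has the same regression function. The sign restrictions exclude no competing representation. Indeed, $\partial H/\partial y_l=F'f_l'b_l'$ has no zeros, so every representation satisfies them after changes of sign.

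We make the following assumptions.

(A1) The observations are $Y_i=H(X_i)+U_i$, $1\le i\le n$. The $X_i$ are i.i.d. with a density on $Q$ that is bounded away from $0$ and $\infty$. The $U_i$ are i.i.d. $N(0,1)$ and independent of the covariates.

(A2) The network $m$ belongs to $\mathcal N$, and no $a_l'$ has a zero.

(A3) No $f_l$ is affine on a nondegenerate subinterval of its domain.

Assumptions (A2) and (A3) concern the network under study and are not imposed on its competitors. For analytic $f_l$, (A3) says only that $f_l$ is not affine.

Put $w_l=1/f_l'$. We call unit $l$ *exceptional* if

$$w_l'=\lambda_lw_l+\mu_l\tag{6}$$

on the domain of $f_l$, for constants $\lambda_l$ and $\mu_l$. Under (A3), $w_l'$ is then a nonzero multiple of $e^{\lambda_lu}$. Up to affine changes of argument and value, the exceptional hidden functions are

$$\log u,\qquad e^u,\qquad\log(1+e^u),\qquad\log|1-e^u|.$$

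Let $\mathcal E$ be the set of exceptional units.

An exceptional unit has a one-parameter deformation that adds a function of $x$ to its output. To define it, drop the index $l$ and put $e(t)=\int_0^te^{\lambda v}\,dv$, so that

$$w(s+t)=w(s)+w'(s)e(t).\tag{7}$$

Let $\Theta_l$ be the set of $\theta\in\mathbb R$ such that $1+\theta e$ is positive on the range of $b$ and $w'-\theta w$ has no zero on the range of $a$. This is an open set containing $0$. For $\theta\in\Theta_l$, define functions that vanish at $0$ by

$$p_\theta'=\frac{w'}{w'-\theta w},\qquad q_\theta'=\frac1{1+\theta e},\qquad\phi_\theta'=\frac{\theta}{w'-\theta w}.\tag{8}$$

By (7), the ratio of the partial derivatives of $f(s+t)+\phi_\theta(s)$ is $1+\phi_\theta'(s)w(s+t)=p_\theta'(s)/q_\theta'(t)$. Therefore

$$f(s+t)+\phi_\theta(s)=f_\theta\{p_\theta(s)+q_\theta(t)\}\tag{9}$$

for a function $f_\theta$ with positive derivative. These formulas extend analytically to a slightly larger rectangle. Hence all functions in (9) are smooth jointly in $\theta$ and their argument, in a neighborhood of their domains.

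For $\theta\in\Theta=\prod_{l\in\mathcal E}\Theta_l$, replace each exceptional unit by $(f_{\theta_l},p_{\theta_l}\circ a_l,q_{\theta_l}\circ b_l)$ and restore (5). This gives units $(f_l^\theta,a_l^\theta,b_l^\theta)$ with

$$\sum_lA_l^\theta=G+\Phi_\theta(x),$$

where

$$\Phi_\theta'(x)=\sum_{l\in\mathcal E}\frac{\theta_l\,a_l'(x)}{(w_l'-\theta_lw_l)(a_l(x))},\qquad\int\Phi_\theta=0.\tag{10}$$

Let $m^\theta$ be the network with these units and link $F$. We use it only when $\Phi_\theta=0$ or $\theta$ is small. In the second case, $F$ is continued slightly beyond its domain as a $W^k$ function. If $\mathcal E$ is empty, we put $\Theta=\{0\}$.

THEOREM 2.1. *Let* (A2) *and* (A3) *hold. A network $\widetilde m\in\mathcal N$ satisfies $\widetilde H=H$ if and only if $\widetilde m=m^\theta$ for some $\theta\in\Theta$ with $\Phi_\theta=0$. Thus $m$ is identified if and only if $\Phi_\theta\ne0$ for all $\theta\in\Theta\setminus\{0\}$. In particular, $m$ is identified if at most one unit is exceptional.*

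**3. Optimal estimation of the components.** The rate depends on the order to which the terms of (10) can cancel.

PROPOSITION 3.1. *Let* (A2) *and* (A3) *hold, let $m$ be identified and let $\mathcal E\neq\emptyset$. There is a rational number $r\ge1$ such that*

$$\min_{|\theta|=\rho}\|\Phi_\theta\|\asymp\rho^r\qquad\text{as }\rho\downarrow0.$$

*If the functions $a_l'/w_l'(a_l)$, $l\in\mathcal E$, are linearly independent, then $r=1$. Otherwise $r\ge2$.*

We call $r$ the *exponent* of $m$. It is the Łojasiewicz exponent of $\theta\mapsto\Phi_\theta$ at the origin. If $\mathcal E$ is empty, we put $r=1$.

Let $\mathcal N_M$ consist of the networks in $\mathcal N$ whose components have $W^k$ norms at most $M$ and for which $F',f_l',b_l'\ge1/M$. Throughout, $M$ is a constant that is sufficiently large for the network under study. We use the loss

$$d(\widetilde m,m)=\sum_l\big(\|\widetilde a_l-a_l\|+\|\widetilde b_l-b_l\|+\|\widetilde A_l-A_l\|\big)+\|\widetilde H-H\|.$$

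Continue $\widetilde f_l$ and $\widetilde F$ by their tangent lines. They are uniformly Lipschitz on $\mathcal N_M$. Hence $d$ also bounds, up to a constant, the losses $\|(\widetilde f_l-f_l)(u_l)\|$ and $\|(\widetilde F-F)(G)\|$, which are of the kind used in [11].

Let $\Xi$ be the class of functions on $Q$ whose partial derivatives of orders $0,\ldots,L+1$ are bounded by $1$. Define the weak norm

$$\|\Delta\|_*=\sup_{\xi\in\Xi}|E\,\Delta(X)\xi(X)|.$$

For the sharp upper bound we need one more assumption.

(A4) The components of $m$ and the design density are infinitely differentiable.

THEOREM 3.2. *Let* (A1)–(A3) *hold and let $m$ be identified, with exponent $r$. There is a constant $C$ such that, for all $\widetilde m\in\mathcal N_M$ and with $\Delta=\widetilde H-H$,*

$$d(\widetilde m,m)\le C\|\Delta\|^{1/r}.\tag{11}$$

*If* (A4) *also holds, then*

$$d(\widetilde m,m)\le C\|\Delta\|+C\big(\|\Delta\|_*+\|\Delta\|^{3/2}\big)^{1/r}.\tag{12}$$

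Put $\delta_n=n^{-k/(2k+1)}$. Theorem 4.2 of [11] provides a penalized least squares estimator $\bar H$ with $\|\bar H-H\|=O_P(\delta_n)$ under (A1), for every $m\in\mathcal N$. To make use of (12), we need an estimator that also has error $O_P(n^{-1/2})$ in the weak norm. This is a plug-in property in the sense of Bickel and Ritov [2]. Let $\widehat m$ minimize

$$\delta_n^{-1}\|\widetilde H-\bar H\|+n^{-1/2}\sup_{\xi\in\Xi}\Big|\sum_{i=1}^n\{Y_i-\widetilde H(X_i)\}\xi(X_i)\Big|\tag{13}$$

over $\widetilde m\in\mathcal N_M$. The estimator uses no knowledge of $\mathcal E$ or $r$.

To rule out superefficiency, we require rates to be uniform over

$$\mathcal B_n(m)=\{\widetilde m\in\mathcal N_M:\|\widetilde H-H\|\le n^{-1/2}\}.$$

We say that $\widehat m$ *attains $\rho_n$ at $m$* if $d(\widehat m,m_n)=O_P(\rho_n)$ under every sequence $m_n\in\mathcal B_n(m)$. We say that $\rho_n$ *is a lower bound at $m$* if, for some $c>0$ and all large $n$,

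$$\inf_{\check m}\ \sup_{\widetilde m\in\mathcal B_n(m)}P_{\widetilde m}\{d(\check m,\widetilde m)\ge c\rho_n\}\ge\tfrac14,\tag{14}$$

where the infimum is over all estimators. A lower bound that is attained is the *optimal rate at $m$*.

THEOREM 3.3. *Let* (A1)–(A3) *hold and let $m$ be identified, with exponent $r$.*

(i) *The estimator $\widehat m$ attains $\delta_n^{1/r}$ at $m$. For $r=1$, this is the one-dimensional rate.*

(ii) *If $r>1$, then $n^{-1/(2r)}$ is a lower bound at $m$.*

(iii) *If $r>1$ and* (A4) *holds, then $\widehat m$ attains $n^{-1/(2r)}$, which is therefore the optimal rate at $m$.*

In particular, at each of these networks either the one-dimensional rate is attainable or no rate faster than $n^{-1/4}$ is.

**4. The slowest rates.** We now ask how large $r$ can be. Call $m$ *nonresonant* if

$$\sum_{l\in\mathcal E,\ \mu_l\ne0}n_l/\mu_l\ne0$$

whenever the $n_l$ in the sum are nonnegative integers, not all zero. This condition holds if the nonzero $\mu_l$ have a common sign. In general it excludes only a Lebesgue null set of their values.

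THEOREM 4.1. *Let* (A2) *and* (A3) *hold and let $m$ be identified. Then $2r\le(2L-1)^L+1$. If $L=2$, or if $m$ is nonresonant, then $r\le2^{L-1}$.*

These bounds do not depend on $F$, $a_l$ or $b_l$. Our main result shows that the second one is attained. Let $m^0$ be the normalized version of the network (2), with $F=\exp$, $f_l=\log$, $a_l(x)=(1+x)^{\nu_l}$ and $b_l(y)=y$.

THEOREM 4.2. *Let* (A1) *hold, with any $L\ge2$ and $k\ge2$.*

(i) *The network $m^0$ is identified and nonresonant, and its exponent is $2^{L-1}$.*

(ii) *The rate $n^{-1/2^L}$ is a lower bound at $m^0$. This remains true if the loss in* (14) *is replaced by $\|\check b_1-\widetilde b_1\|$ and the supremum is restricted to identified networks with analytic components and no exceptional unit.*

(iii) *If the design density is infinitely differentiable, then $n^{-1/2^L}$ is the optimal rate at $m^0$.*

Part (ii) shows that the difficulty cannot be removed by assuming that no unit is exceptional. Each of the networks used there has exponent $1$, but no estimator is uniformly faster than $n^{-1/2^L}$ over them.

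For the three-covariate example of [11], the results give three cases under (A1)–(A4):

- If (10) vanishes identically for some nonzero $\theta\in\Theta$, the network is not identified.
- If it is identified, both units are exceptional and $a_1'/w_1'(a_1)$ is proportional to $a_2'/w_2'(a_2)$, the optimal rate is $n^{-1/4}$.
- In every other case, the rate $n^{-k/(2k+1)}$ is attained.

**5. Hidden functions that are affine on an interval.** Without (A3), identification and smoothness imply no rate at all.

THEOREM 5.1. *Let* (A1) *hold with $L=2$, and let $\rho_n>0$ be any sequence that tends to zero. There is an identified network $m$ with infinitely differentiable components, satisfying* (A2), *at which $\rho_n$ is a lower bound.*

The proof moves a small bump from $a_2$ to $a_1$ in a region where both hidden functions are almost linear. Example 11 of Fronzi [6] uses a related device, a bump hidden by a flat outer function, to show a failure of identification.

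**6. Conclusions and extensions.** One repeated covariate is enough to separate the rate for the components of a network from the rate for its regression function. The latter does not depend on the number of units, whereas the exponent of the former can be halved by each additional unit.

Some questions remain. For resonant networks with $L\ge3$, we have not excluded exponents larger than $2^{L-1}$. Thus, over all identified networks satisfying (A2) and (A3), we know only that the supremum of $2r$ lies between $2^L$ and $(2L-1)^L+1$. Our upper bounds use the private covariate of each unit and do not cover fully connected networks. We also make no claim that (13) can be minimized efficiently.

**7. Proofs.** A *test function* is an infinitely differentiable function with compact support in the open set under consideration. Convergence in $\mathcal D'$ means convergence of the pairings with every test function. For this it suffices that the terms of a sequence are eventually defined on each compact subset. By the Banach–Steinhaus theorem, convergence in $\mathcal D'$ is preserved under multiplication by functions that converge in $C^\infty$ on compact sets. The same holds for changes of coordinates that converge in this sense to a diffeomorphism.

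When we consider a single unit, we drop its index and use the coordinates $s=a(x)$ and $t=b(y)$. Let $S$ and $T$ be the interiors of the ranges of $a$ and $b$. Both contain $0$. For a test function $\chi$ on $T$, define

$$W_\chi(s)=-\int w(s+t)\chi'(t)\,dt=\int w'(s+t)\chi(t)\,dt,\qquad s\in S.$$

This function is smooth, and $W_\chi'=-W_{\chi'}$.

LEMMA 7.1. *Under* (A2) *and* (A3), *the functions $W_\chi$ have no common zero. If they span a one-dimensional space, the unit is exceptional.*

PROOF. At a common zero $s$, $w$ would be constant on $s+T$, contrary to (A3). The span is closed under differentiation. If it is one-dimensional, there is therefore a $\lambda$ with $W_\chi'=\lambda W_\chi$ for all $\chi$. This says that $w''=\lambda w'$ as distributions on every interval $s+T$, $s\in S$. These intervals cover the interior of the domain of $f$, and (6) follows. □

PROOF OF THEOREM 2.1. If $\Phi_\theta=0$, then $H^\theta=H$. Moreover, $m^\theta\ne m$ for $\theta\neq0$, because $q_{\theta_l}$ is not affine when $\theta_l\neq0$.

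Conversely, let $\widetilde H=H$. Then $\widetilde G=R(G)$ with $R=\widetilde F^{-1}\circ F\in C^1$. Differentiation in $y_1$ gives

$$R'(G)=\partial_{y_1}\widetilde A_1/\partial_{y_1}A_1.$$

The right-hand side does not depend on $y_2$, whereas $G$ is strictly increasing in $y_2$. Hence $R'$ is locally constant in the interior of the domain of $F$. So $R$ is affine, and by (5) it is the identity. Thus $\widetilde F=F$ and $\sum_l(\widetilde A_l-A_l)=0$. It follows that each $\widetilde A_l-A_l$ depends only on $x$.

For a fixed unit we now have

$$f(s+t)+\phi(s)=\widetilde f\{p(s)+q(t)\},$$

where all functions are $C^1$ and $q'>0$. The ratio of the partial derivatives gives

$$1+\phi'(s)w(s+t)=p'(s)/q'(t).\tag{15}$$

Suppose that $\phi'$ has a zero in $S$. Then (15) shows that $q'$ is constant. So $\phi'(s)w(s+t)$ does not depend on $t$. Since $w(s+\cdot)$ is nonconstant for every $s\in S$, we get $\phi'=0$ and $p'=q'$. By (5), the unit is unchanged.

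Suppose that $\phi'$ has no zero in $S$. By (15), every $W_\chi$ is a multiple of $p'/\phi'$. Lemma 7.1 shows that the unit is exceptional and that $p'$ has no zero in $S$. Rescale $p$ and $q$ by a common factor so that $q'(0)=1$. Setting $t=0$ in (15) gives $p'=1+\phi'w$. Inserting (7) then gives

$$1/q'(t)=1+\frac{\phi'(s)w'(s)}{p'(s)}\,e(t).$$

Hence $\phi'w'/p'$ is a nonzero constant $\theta$, and $\phi'(w'-\theta w)=\theta$. These identities extend by continuity to the closed intervals. Thus $\theta\in\Theta_l$ and (8) holds.

By (5), the units of $\widetilde m$ are therefore $(f_l^\theta,a_l^\theta,b_l^\theta)$ for some $\theta\in\Theta$. Finally, $\Phi_\theta=\widetilde G-G=0$. □

PROOF OF PROPOSITION 3.1. Put

$$N_\theta(x)=\Phi_\theta'(x)\prod_{l\in\mathcal E}(w_l'-\theta_lw_l)(a_l(x)),\qquad\Pi(\theta)=\|N_\theta\|^2.$$

Then $N_\theta$ is a polynomial in $\theta$ of degree at most $L$ with coefficients in $C[0,1]$. So $\Pi$ is a polynomial of degree at most $2L$. By Theorem 2.1, it has an isolated zero at the origin.

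The functions $N_\theta$ lie in a fixed finite-dimensional space. As $\theta\to0$, the product in their definition converges uniformly to a function without zeros. Hence every sequence of nonzero $\theta\to0$ has a subsequence along which

$$\Phi_\theta/\Pi(\theta)^{1/2}\ \text{ converges in }C^1[0,1]\text{ to a nonconstant function.}\tag{16}$$

In particular, $\|\Phi_\theta\|\asymp\sup|\Phi_\theta|\asymp\Pi(\theta)^{1/2}$ near the origin.

We use the curve selection lemma [3]. If the origin lies in the closure of a semialgebraic set, there is an arc $\theta(\tau)$, analytic near $\tau=0$, that starts at the origin and lies in the set for small $\tau>0$. Apply this to the set of nonzero $\theta$ that minimize $\Pi$ on the sphere of radius $|\theta|$. Both $\Pi(\theta(\tau))$ and $|\theta(\tau)|^2$ vanish to finite integer orders at $\tau=0$. The ratio of these orders is the required $r$.

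The remaining claims follow from the uniform expansion $\Phi_\theta'=\sum_l\theta_la_l'/w_l'(a_l)+O(|\theta|^2)$. □

The next lemma is a linearized and stable version of the argument for Theorem 2.1. For each exceptional unit, fix a nonzero test function $\chi_l\ge0$ on $T$.

LEMMA 7.2. *Let* (A2) *and* (A3) *hold and fix a unit. Suppose that*

$$\Psi_j(s+t)+\alpha_j(s)+\beta_j(t)-g_j(s)w_{(j)}(s+t)\to0\quad\text{in }\mathcal D'(S\times T),$$

*where $\Psi_j,\alpha_j,\beta_j,g_j$ are locally integrable and $w_{(j)}$ is continuous. Assume one of the following:*

(a) *The unit is not exceptional and $w_{(j)}=w$.*

(b) *The unit is exceptional, $w_{(j)}\to w$ locally uniformly and $\int\beta_j\chi_l''=0$.*

*Then $g_j'\to0$ in $\mathcal D'(S)$.*

PROOF. Test against $\kappa(s)\chi''(t)-\kappa'(s)\chi'(t)$. This annihilates functions of $s+t$ and functions of $s$. Put $\ell_j(\chi)=\int\beta_j\chi''$, and define $W_{\chi,j}$ from $w_{(j)}$ by the first formula for $W_\chi$. We obtain

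$$\ell_j(\chi)\int\kappa-\int g_j\,(\kappa W_{\chi,j})'\to0,$$

that is,

$$\ell_j(\chi)+W_{\chi,j}\,g_j'\to0\quad\text{in }\mathcal D'(S).\tag{17}$$

In case (b), take $\chi=\chi_l$. Then $\ell_j(\chi)=0$, and $W_{\chi,j}$ converges in $C^\infty$ on compact sets to $W_\chi$. The limit has no zeros because $w'$ has constant sign. Division by $W_{\chi,j}$ gives the claim.

In case (a), (17) implies that $\ell_j(\chi)W_\zeta-\ell_j(\zeta)W_\chi\to0$ for all test functions $\chi$ and $\zeta$. By Lemma 7.1, there are $\zeta_1,\zeta_2$ for which $W_{\zeta_1}$ and $W_{\zeta_2}$ are linearly independent. The pair $(\zeta_1,\zeta_2)$ gives $\ell_j(\zeta_1)\to0$. The pair $(\chi,\zeta_1)$ then gives $\ell_j(\chi)\to0$ for every $\chi$. Thus $W_\chi g_j'\to0$ for every $\chi$. Since the $W_\chi$ have no common zero, a partition of unity completes the proof. □

PROOF OF THEOREM 3.2. Consider a sequence $\widetilde m\in\mathcal N_M$ with $\varepsilon=\|\Delta\|\to0$. We suppress the index of the sequence. We will find $\theta\to0$ such that

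$$d(\widetilde m,m)=O(\varepsilon+|\theta|),\qquad\|\Phi_\theta\|=O(\varepsilon)\tag{18}$$

and, under (A4),

$$\|\Phi_\theta\|=O(\|\Delta\|_*+\varepsilon^{3/2}).\tag{19}$$

This suffices. Indeed, $|\theta|=O(\|\Phi_\theta\|^{1/r})$ by Proposition 3.1. Also, $d$ is bounded on $\mathcal N_M$, so any sequence along which the ratio of the two sides of (11) or (12) tends to infinity has $\varepsilon\to0$.

On $\mathcal N_M$, the domains are uniformly bounded and their lengths are bounded away from zero. The components, continued by their tangent lines, are therefore bounded in $W^2$ on bounded intervals. Their derivatives are uniformly Hölder continuous of order $1/2$. By the Arzelà–Ascoli theorem and lower semicontinuity of Sobolev norms, $\mathcal N_M$ is compact for local $C^1$ convergence of the components. Because $m$ is identified, $\widetilde m\to m$ in this sense.

STEP 1. In this step we choose $\theta$ and linearize around the deformed units. For $l\in\mathcal E$ and small $\theta_l$, put

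$$\Lambda_l(\theta_l,b)=\int b\{(b_l^\theta)^{-1}(t)\}\chi_l''(t)\,dt.$$

By (8), $q_{\theta_l}''$ has the sign of $-\theta_l$. Hence the second derivative of $b_l\circ(b_l^\theta)^{-1}$ has the sign of $\theta_l$, and so does $\Lambda_l(\theta_l,b_l)$. Since $\widetilde b_l\to b_l$ uniformly, the intermediate value theorem provides $\theta_l\to0$ with $\Lambda_l(\theta_l,\widetilde b_l)=0$.

For this $\theta$, define

$$\alpha_l=\widetilde a_l-a_l^\theta,\qquad\beta_l=\widetilde b_l-b_l^\theta,\qquad\psi_l=\widetilde f_l-f_l^\theta,\qquad\eta=(\widetilde F-F)/F'.$$

Because $\Lambda_l(\theta_l,b_l^\theta)=\int t\chi_l''(t)\,dt=0$, we have

$$\Lambda_l(\theta_l,\beta_l)=0,\qquad l\in\mathcal E.\tag{20}$$

Put

$$K_l=\psi_l(u_l^\theta)+(f_l^\theta)'(u_l^\theta)\,(\alpha_l+\beta_l),$$

$$\sigma=\|\eta(G)\|+\|\Phi_\theta\|+\sum_l\big(\|\psi_l(u_l^\theta)\|+\|\alpha_l\|+\|\beta_l\|\big).$$

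We have the identities

$$\begin{aligned}\widetilde A_l-A_l^\theta&=\psi_l(u_l^\theta)+\widetilde f_l(\widetilde u_l)-\widetilde f_l(u_l^\theta),\\ \widetilde G-G&=\Phi_\theta+\sum_l(\widetilde A_l-A_l^\theta),\\ \Delta&=F'(G)\eta(G)+\widetilde F(\widetilde G)-\widetilde F(G).\end{aligned}\tag{21}$$

The mean value theorem and $C^1$ convergence give $\|\widetilde A_l-A_l^\theta-K_l\|=o(\sigma)$ and

$$\Delta/F'(G)=\eta(G)+\Phi_\theta+\sum_lK_l+\mathcal R,\qquad\|\mathcal R\|=o(\sigma).\tag{22}$$

The deformed units depend smoothly on $\theta$. Therefore (18) follows if $\sigma=O(\varepsilon)$. Suppose instead that $\varepsilon/\sigma\to0$ along a subsequence. In Steps 2 and 3, we divide $\eta,\psi_l,\alpha_l,\beta_l$ and $K_l$ by $\sigma$ without changing their names, and we put $\Phi=\Phi_\theta/\sigma$. The norms in the definition of $\sigma$ then add up to $1$, and

$$\Big\|\eta(G)+\Phi+\sum_lK_l\Big\|\to0.\tag{23}$$

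STEP 2. We show that all weak limits vanish. Under Lebesgue measure on $Q$, the densities of $G$ and $u_l^\theta$ are bounded above. They are also bounded away from zero on compact subintervals of the interiors of the domains of $F$ and $f_l$, uniformly for small $\theta$. Along a further subsequence, $\eta$ and $\psi_l$ thus converge weakly in $L_2$ on all such subintervals, and $\alpha_l,\beta_l,\Phi$ converge weakly in $L_2[0,1]$. We denote weak limits by bars.

Let $\kappa$ be a test function on $(0,1)$. For $v=x$ or $v=y_l$, and for any $i$,

$$\begin{aligned}\int\psi_l(u_l^\theta)\kappa(v)\,dv&\to\int\bar\psi_l(u_l)\kappa(v)\,dv,\\ \int\eta(G)\kappa(y_i)\,dy_i&\to\int\bar\eta(G)\kappa(y_i)\,dy_i,\end{aligned}\tag{24}$$

boundedly and pointwise in the remaining coordinates. To see this, use $u_l^\theta$ or $G$ as the variable of integration. The integral becomes a pairing of $\psi_l$ or $\eta$ with a bounded, uniformly convergent function. By strict monotonicity, this function is supported in a fixed compact subinterval of the interior of the domain.

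By (24), the bounded sequences $\psi_l(u_l^\theta)$ and $\eta(G)$ converge weakly in $L_2(Q)$ to $\bar\psi_l(u_l)$ and $\bar\eta(G)$. So (23) gives

$$\bar\eta(G)+\bar\Phi+\sum_l\bar K_l=0,\qquad\bar K_l=\bar\psi_l(u_l)+f_l'(u_l)(\bar\alpha_l+\bar\beta_l).\tag{25}$$

Fix all coordinates except $y_1$ and $y_2$, outside a null set, and use $A_1$ and $A_2$ as variables. By (25), $\bar\eta(A_1+A_2+\text{const.})$ is a function of $A_1$ plus a function of $A_2$. Thus $\bar\eta''=0$ as a distribution on the corresponding open interval. These intervals cover the interior of the domain of $F$, so $\bar\eta(G)=c_0+c_1G$.

By (5), the functions $\widetilde A_l-A_l^\theta$ and $\Phi_\theta$ are orthogonal to $1$ and $y_1$. The same is then true of $\bar K_l$ and $\bar\Phi$, and hence of $\bar\eta(G)$. Since $\int G=0$ and $\int y_1G=1$, we get $\bar\eta=0$.

Now (25) shows that each $\bar K_l$ is a function $g_l$ of $x$ alone, with mean zero. In the coordinates $(s,t)$,

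$$(w_l\bar\psi_l)(s+t)+\bar\alpha_l+\bar\beta_l-g_l\,w_l(s+t)=0.\tag{26}$$

Condition (20) passes to the limit and gives $\Lambda_l(0,\bar\beta_l)=0$. Lemma 7.2, applied to a constant sequence, shows that $g_l$ is constant. Hence $g_l=0$ for all $l$, and $\bar\Phi=0$.

Applying $\partial_s-\partial_t$ to (26) now shows that $\bar\alpha_l$ and $\bar\beta_l$ are affine in $s$ and $t$, with a common slope. By (5), $\int\bar\alpha_l=\int\bar\beta_l=\int y_l\bar\beta_l=0$. Therefore $\bar\alpha_l=\bar\beta_l=0$, and then $\bar\psi_l=0$.

STEP 3. We show that the convergence is strong. The argument uses the smoothing effect of integrating out a coordinate, as in the theory of additive models [4].

By (16), the sequence $\Phi$ is relatively compact, so $\|\Phi\|\to0$. Thus (23) implies

$$\eta(G)+\sum_l\big[\psi_l(u_l^\theta)+f_l'(u_l)\{\alpha_l(x)+\beta_l(y_l)\}\big]\to0\quad\text{in }L_2(Q).\tag{27}$$

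Integrate (27) against $\kappa(y_l)$, where $\kappa$ is a test function with $\int\kappa=0$. The other units drop out. By (24), weak convergence and dominated convergence, the terms with $\eta$, $\psi_l$ and $\beta_l$ tend to zero in $L_2$. Hence

$$\alpha_l(x)\int f_l'(u_l)\kappa(y_l)\,dy_l\to0\quad\text{in }L_2[0,1].$$

By (A3), for each $x_0\in[0,1]$ we can choose $\kappa$ so that the integral is nonzero near $x_0$. A finite covering gives $\|\alpha_l\|\to0$ for every $l$.

Next let $\kappa\ge0$ with $\int\kappa=1$, and integrate (27) against $\kappa(x)\prod_{i\ne l}\kappa(y_i)$. The product is not empty because $L\ge2$. As before, every term tends to zero in $L_2$, except possibly $\beta_l(y_l)\int f_l'(u_l)\kappa(x)\,dx$. Since $f_l'$ is bounded away from zero, we get $\|\beta_l\|\to0$.

Integrating against $\prod_{i\ne l}\kappa(y_i)$ alone now gives $\|\psi_l(u_l^\theta)\|\to0$. Finally, (27) gives $\|\eta(G)\|\to0$. This contradicts the fact that the norms add up to $1$. Hence $\sigma=O(\varepsilon)$, and (18) is proved.

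STEP 4. We return to the undivided quantities and show that the remainder in (22) satisfies

$$\int_{Q_0}|\mathcal R|=O(\varepsilon^{3/2})\tag{28}$$

for every compact subset $Q_0$ of the interior of $Q$. Hölder continuity of $\widetilde f_l'$ gives

$$\widetilde A_l-A_l^\theta-K_l=\psi_l'(u_l^\theta)(\alpha_l+\beta_l)+O(|\alpha_l+\beta_l|^{3/2}).$$

On $Q_0$, the index $u_l^\theta$ stays in a compact interval $J$ in the interior of the domain of $f_l$. The Sobolev interpolation inequality gives

$$\|\psi_l'\|_{L_2(J)}\le C\|\psi_l\|_{L_2(J)}^{1/2}\|\psi_l\|_{W^2(J)}^{1/2}=O(\varepsilon^{1/2}).$$

By the Cauchy–Schwarz inequality, $\widetilde A_l-A_l^\theta-K_l$ is therefore $O(\varepsilon^{3/2})$ in $L_1(Q_0)$. The same argument applies to $\widetilde F(\widetilde G)-\widetilde F(G)-F'(G)(\widetilde G-G)$, because $\|\widetilde G-G\|=O(\varepsilon)$. Now (28) follows from (21).

STEP 5. It remains to prove (19) under (A4). Put $\sigma_0=\|\Phi_\theta\|$, and suppose that $(\|\Delta\|_*+\varepsilon^{3/2})/\sigma_0\to0$ along a subsequence. This time divide $\eta,\psi_l,\alpha_l,\beta_l$ and $K_l$ by $\sigma_0$, and put $\Phi=\Phi_\theta/\sigma_0$. A test function divided by $F'(G)$ and by the design density is a multiple of an element of $\Xi$. Therefore (22) and (28) give

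$$\eta(G)+\Phi+\sum_lK_l\to0\quad\text{in }\mathcal D'.$$

Applying $\partial_{y_1}\partial_{y_2}$ yields $\eta''(G)\,\partial_{y_1}G\,\partial_{y_2}G\to0$ in $\mathcal D'$. Since $G$ can be used as a smooth local coordinate, $\eta''\to0$ in $\mathcal D'$ on the interior of the domain of $F$.

Choose test functions $\zeta_0,\zeta_1$ there that are dual to the functions $1$ and $z$, and put $c_i=\int\eta\zeta_i$. Every test function is a linear combination of $\zeta_0$ and $\zeta_1$ plus the second derivative of a test function. Hence $\eta(z)-c_0-c_1z\to0$, and so $\eta(G)-c_0-c_1G\to0$, in $\mathcal D'$.

We have $c_1=O(\varepsilon/\sigma_0)$, so $\|c_1\Phi_\theta\|=O(\varepsilon)\to0$. We also have $G=\sum_lf_l^\theta(u_l^\theta)-\Phi_\theta$. After replacing $\psi_l$ by $\psi_l+c_1f_l^\theta+c_0/L$ in the definition of $K_l$, we thus obtain

$$\Phi+\sum_lK_l\to0\quad\text{in }\mathcal D'.\tag{29}$$

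Let $\kappa$ be a test function with $\int\kappa=1$, and put $g_l(x)=\int K_l\,\kappa(y_l)\,dy_l$. Integrate (29) against $\prod_i\kappa(y_i)$ and against $\prod_{i\ne l}\kappa(y_i)$. This gives

$$\Phi+\sum_lg_l\to0,\qquad K_l-g_l\to0\qquad\text{in }\mathcal D'.$$

Multiply the second relation by $1/(f_l^\theta)'(u_l^\theta)$ and use the coordinates $s=a_l^\theta(x)$ and $t=b_l^\theta(y_l)$. The multiplier and the coordinates converge in $C^\infty$. By (20), Lemma 7.2 applies and gives $g_l'\to0$ in $\mathcal D'$. Hence $\Phi'\to0$ in $\mathcal D'$, which contradicts (16). □

PROOF OF THEOREM 3.3. The criterion (13) is continuous on the compact space $\mathcal N_M$, so it has a measurable minimizer.

We use the following fact ([19], Theorem 19.5). If a class of square-integrable functions has $L_2$ bracketing entropy $O(1/\delta)$, its empirical means differ from their expectations by $O_P(n^{-1/2})$, uniformly over the class.

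The class $\Xi$ has supremum norm entropy $O(1/\delta)$ ([19], Example 19.9). So does $\{\widetilde H:\widetilde m\in\mathcal N_M\}$, because its members are built from a fixed number of bounded, uniformly Lipschitz univariate functions. The fact therefore applies to $\{U\xi(X)\}$ and to $\{(\widetilde H-H)(X)\xi(X)\}$.

The first class shows that, under $P_m$, the value of (13) at $m$ is $O_P(1)$. The same is then true at $\widehat m$. Consequently,

$$\|\widehat H-H\|=O_P(\delta_n),\qquad\sup_{\xi\in\Xi}\Big|\frac1n\sum_i(\widehat H-H)(X_i)\xi(X_i)\Big|=O_P(n^{-1/2}).$$

The second class now gives $\|\widehat H-H\|_*=O_P(n^{-1/2})$.

Inequality (11) yields $d(\widehat m,m)=O_P(\delta_n^{1/r})$. In case (iii) we have $r\ge2$, $\delta_n\le n^{-2/5}$ and $\delta_n^{3/2}\le n^{-3/5}$. So (12) yields $d(\widehat m,m)=O_P(n^{-1/(2r)})$.

Let $m_n\in\mathcal B_n(m)$. The likelihood ratio of $m_n$ to $m$ has second moment

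$$\big[E\exp\{(H_n-H)(X)^2\}\big]^n=O(1).$$

Thus the bounds on $d(\widehat m,m)$ also hold under $m_n$. By (11), $d(m_n,m)=O(n^{-1/(2r)})$. This proves (i) and (iii).

For (ii), choose $\theta$ to minimize $\|\Phi_\theta\|$ subject to $|\theta|=c_0n^{-1/(2r)}$. For large $n$ we have $m^\theta\in\mathcal N_M$ and

$$\|H^\theta-H\|\le C\|\Phi_\theta\|\le C'c_0^rn^{-1/2}.$$

If $c_0$ is small, then $m^\theta\in\mathcal B_n(m)$, and the Kullback–Leibler divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality, every test between them has an error probability of at least $1/4$ under one of them.

On the other hand, (8) gives

$$q_{\theta_l}(t)=t-\theta_l\int_0^te(v)\,dv+O(\theta_l^2),$$

and the integral is not affine in $t$. Hence $\|b_l^\theta-b_l\|\ge c|\theta_l|$ and $d(m^\theta,m)\ge c|\theta|$. An estimator with error less than half of this distance would yield a correct test. This proves (14). □

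PROOF OF THEOREM 4.1. Gwoździewicz [8] proved that a real polynomial of degree $D$ in $j$ variables with an isolated zero at the origin is at least $c|\theta|^{(D-1)^j+1}$ in absolute value near the origin. Applied to $\Pi$, this gives the first claim. For the others we may assume $r>1$.

STEP 1. We simplify (10). Put

$$z_l(x)=\int_0^x\frac{a_l'(v)}{w_l'(a_l(v))}\,dv.$$

By (6), $(w_l/w_l')'=\mu_l/w_l'$. Thus $(w_l/w_l')(a_l(x))=c_l+\mu_lz_l(x)$ for a constant $c_l$. Use $\theta_l/(1-c_l\theta_l)$ as a new coordinate near the origin, and call it $\theta_l$ again. This does not change $r$, and (10) becomes

$$\Phi_\theta'=\sum_{l\in\mathcal E}\frac{\theta_lz_l'}{1-\mu_l\theta_lz_l}.\tag{30}$$

Let $L=2$. By Proposition 3.1, both units are exceptional and $z_2$ is a multiple of $z_1$. After rescaling $\theta_2$, we may take $z_2=z_1$. Then

$$\Phi_\theta'=z_1'\,\frac{\theta_1+\theta_2-(\mu_1+\mu_2)\theta_1\theta_2z_1}{(1-\mu_1\theta_1z_1)(1-\mu_2\theta_2z_1)}.$$

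Identification forces $\mu_1+\mu_2\ne0$. Hence $\|\Phi_\theta\|\asymp|\theta_1+\theta_2|+|\theta_1\theta_2|$, and $r=2$.

STEP 2. Now let $m$ be nonresonant. Let $\theta(\tau)$ be the arc from the proof of Proposition 3.1, written in the new coordinates. Let $v_l$ be the order of the zero of $\theta_l(\tau)$ at $\tau=0$, with $v_l=\infty$ if $\theta_l\equiv0$.

The units with $\mu_l=0$ enter (30) linearly. By identification, their functions $z_l$ are linearly independent. Make an invertible linear change of their coordinates $\theta_l$, together with the dual change of their $z_l$, so that their finite orders $v_l$ are distinct. Formula (30) remains valid, and every $z_l$ is still nonconstant.

Number the exceptional units so that $v_1\le v_2\le\cdots$, and put $v_{|\mathcal E|+1}=\infty$. Let $j$ be the first index for which $v_{j+1}$ exceeds $D=v_1+\cdots+v_j$. Up to that index, each partial sum is at most twice the preceding one. Hence $D\le2^{L-1}v_1$, and it suffices to prove that $rv_1\le D$.

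Suppose that $rv_1>D$. For $z\in\mathbb C^j$ and small $\tau$, define

$$\Gamma(\tau,z)=-\sum_{l\le j}\mu_l^{-1}\log\{1-\mu_l\theta_l(\tau)z_l\},$$

where a unit with $\mu_l=0$ contributes $\theta_l(\tau)z_l$. By (30),

$$\Gamma(\tau,z(x))=\Phi_{\theta(\tau)}(x)-\Phi_{\theta(\tau)}(0)+O(\tau^{D+1})=o(\tau^D)\qquad\text{as }\tau\downarrow0.$$

Let $V$ be the set of $z\in\mathbb C^j$ for which $\Gamma(\cdot,z)$ vanishes to an order greater than $D$ at $\tau=0$. The Taylor coefficients of $\Gamma$ are polynomials in $z$, so $V$ is algebraic. It contains the infinitely many points $z(x)$. A bounded algebraic subset of $\mathbb C^j$ is finite. Therefore $V$ is unbounded.

STEP 3. Take a sequence $z\in V$ with $|z|\to\infty$, and pass to a subsequence with the following properties. Among the coordinates with $\mu_l\ne0$, those in a set $I$ tend to infinity and the others converge. The vector $z^0$ of coordinates with $\mu_l=0$ either converges, or tends to infinity with $z^0/|z^0|$ converging to a unit vector $\gamma$. Consider

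$$B_z(\tau)=\prod_{l\in I}\Big\{\theta_l(\tau)-\frac1{\mu_lz_l}\Big\}\ \sum_{l\le j}\frac{\theta_l'(\tau)z_l}{1-\mu_l\theta_l(\tau)z_l}.$$

The sum is $\partial_\tau\Gamma$, so $B_z$ vanishes to order at least $D$ at $\tau=0$. The product cancels the poles of the terms with $l\in I$. Thus $B_z$ is holomorphic on a fixed disc around the origin.

If $z^0$ converges, then $I$ is not empty. On a small disc, $B_z$ converges uniformly to

$$\prod_{l\in I}\theta_l\cdot\Big\{-\sum_{l\in I}\frac{\theta_l'}{\mu_l\theta_l}+\text{a holomorphic function}\Big\}.$$

The expression in braces has a simple pole at the origin. Its residue is $-\sum_{l\in I}v_l/\mu_l$, which is nonzero by nonresonance. So the limit has a zero of order exactly $\sum_{l\in I}v_l-1<D$.

If $z^0$ tends to infinity, then $B_z/|z^0|$ converges uniformly to

$$\prod_{l\in I}\theta_l\cdot\sum_{l\le j,\ \mu_l=0}\gamma_l\theta_l'.$$

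The orders of the terms in the sum are distinct. So the limit has a zero of order $\sum_{l\in I}v_l+v_{l_0}-1<D$, for some $l_0\le j$ outside $I$.

Both cases are impossible, because a uniform limit of holomorphic functions that vanish to order $D$ at a point also does so. □

PROOF OF THEOREM 4.2. The network $m^0$ satisfies (A2)–(A3) and has analytic components. After normalization,

$$b_l(y)=12y-6,\qquad f_l(u)=\gamma\log(u+C_l)+\text{const.},\qquad a_l(x)+C_l=12(1+x)^{\nu_l}+6,$$

with constants $C_l$ and a common $\gamma>0$. Every unit is exceptional with $\lambda_l=0$ and $\mu_l=1/\gamma$. So $m^0$ is nonresonant. By (10),

$$\Phi_\theta(x)=-\gamma\log\Big|\prod_{l=1}^L\big[1-\theta_l\{12(1+x)^{\nu_l}+6\}\big]\Big|+\text{const.}$$

A product of nonzero polynomials is constant only if every factor is constant. Thus $\Phi_\theta=0$ only for $\theta=0$, and $m^0$ is identified by Theorem 2.1. Theorem 4.1 gives $r\le2^{L-1}$.

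For small $\theta$, the $l$th factor is proportional to $1-\tau_l(1+x)^{\nu_l}$, where $\tau_l=12\theta_l/(1-6\theta_l)$. Choose

$$\tau_1=\tau,\qquad\tau_l=-\tau^{\nu_l}\quad(2\le l\le L).$$

By (4),

$$\Phi_\theta(x)=-\gamma\log\big[1-\{\tau(1+x)\}^{2^{L-1}}\big]+\text{const.}$$

Since $|\theta|\asymp|\theta_1|\asymp\tau$, this gives $r\ge2^{L-1}$. Part (i) is proved, and (iii) follows from Theorem 3.3.

For (ii), take $\tau=c_0n^{-1/2^L}$. Then

$$\|H^\theta-H^0\|\le Cc_0^{2^{L-1}}n^{-1/2},\qquad\|b_1^\theta-b_1\|\ge c\,c_0\,n^{-1/2^L}.$$

For small $c_0$, the two-point argument in the proof of Theorem 3.3 gives the lower bound for $b_1$.

To obtain the restricted version, replace every $w_l(u)$ by $w_l(u)+\delta u^2$ in both networks, integrate to get the new $f_l$, and restore (5). By (3), $w_l'$ has the form $Ce^{\lambda u}$ in both networks before this change. After it, $w_l'=Ce^{\lambda u}+2\delta u$, which is not a multiple of an exponential. The new networks are therefore analytic, satisfy (A2)–(A3) and have no exceptional unit. By Theorem 2.1, they are identified. As $\delta\to0$, they converge in $d$ to the original networks and remain in $\mathcal N_M$ for large $M$. If $\delta=\delta(n)>0$ is small enough, both lie in $\mathcal B_n(m^0)$ and the two-point argument is unchanged. □

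PROOF OF THEOREM 5.1. Put $h_n=\rho_n^{1/(k+1/2)}$. We first construct $\omega\in C^\infty(\mathbb R)$ such that $\omega=0$ on $(-\infty,0]$, $\omega''>0$ on $(0,\infty)$ and $\omega(2h_n)\le1/n$ for large $n$.

Let $\omega_0(v)=e^{-1/v}$ for $v>0$ and $\omega_0(v)=0$ otherwise. Let $n_i$ be the largest $n$ with $2h_n>1/i$, or $1$ if there is none. Put

$$\omega''(v)=\sum_{i\ge1}2^{-i}n_i^{-1}\omega_0(v-1/i),\qquad\omega(0)=\omega'(0)=0.$$

Then $\omega''\le1/n$ on $[0,2h_n]$, and the stated properties follow.

Let $m$ be the normalized version of the network

$$F(z)=z,\qquad f_l(u)=u+\omega(u-1),\qquad a_l(x)=x,\qquad b_l(y)=y\qquad(l=1,2).$$

We show that $m$ is identified. The derivation of (15) used only (A2). In the unnormalized coordinates $s,t\in(0,1)$, the function $t\mapsto w(s+t)$ is constant on $(0,1-s]$ but not on $(0,1)$.

Suppose that $\phi'$ has no zero in $(0,1)$. Then the left-hand side of (15) is nonconstant in $t$, so $p'(s)\ne0$. It follows that $q'$ is constant on $(0,1-s]$ for every $s$, and hence on $(0,1)$. This contradicts the nonconstancy just noted. Thus $\phi'$ has a zero. The first case after (15) used only that $w(s+\cdot)$ is nonconstant, and it shows that the unit is unchanged. So $m$ is identified.

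Let $\kappa\neq0$ be a test function on $(0,1)$ with $|\kappa|\le1$ and $\int\kappa=0$. Before normalization, replace $a_1$ and $a_2$ by

$$x+h_n^k\kappa(x/h_n)\qquad\text{and}\qquad x-h_n^k\kappa(x/h_n).$$

The $W^k$ norms remain bounded. The changes in the linear parts of the two units cancel. The regression function therefore changes only for $x\le h_n$, and there by at most $2\omega(2h_n)\le2/n$. For large $n$, the new network thus lies in $\mathcal B_n(m)$, and the Kullback–Leibler divergence between the two laws of the sample tends to zero. After normalization, the two versions of $a_1$ are at distance

$$12h_n^{k+1/2}\|\kappa\|=12\|\kappa\|\rho_n.$$

The two-point argument gives (14). □

## REFERENCES

[1] Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* **47** 2261–2285.

[2] Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in." *Ann. Statist.* **31** 1033–1053.

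[3] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

[4] Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–598.

[5] Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

[6] Fronzi, M. (2026). Global identifiability of shallow Kolmogorov–Arnold networks. arXiv:2612.09318.

[7] Fronzi, M. (2026). Uniqueness of shallow Kolmogorov–Arnold networks: Sparse nodes, few inputs, and exact reconstruction. arXiv:2612.38050.

[8] Gwoździewicz, J. (1999). The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.* **74** 364–375.

[9] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

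[10] Ho, N. and Nguyen, X. (2016). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. arXiv:1609.02655.

[11] Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

[12] Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* **37** 1360–1404.

[13] Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* **38** 213–221.

[14] Liu, W., Chatzi, E. and Lai, Z. (2025). On the rate of convergence of Kolmogorov–Arnold network regression estimators. arXiv:2509.19830.

[15] Liu, Z., Wang, Y., Vaidya, S., Ruehle, F., Halverson, J., Soljačić, M., Hou, T. Y. and Tegmark, M. (2024). KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.

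[16] Lundberg, A. (1977). On the functional equation $f(\lambda(x)+g(y))=\mu(x)+h(x+y)$. *Aequationes Math.* **16** 21–30.

[17] Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6** 243–284.

[18] Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48** 1875–1897.

[19] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[20] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge Univ. Press.
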